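# General and Exact Manipulative Attacks in Group Identification: Closing the Open Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

In group identification, a social rule selects a subgroup of individuals from their opinions about one another. Junker (2022) classified general and exact group control in binary and ternary profiles, as well as constructive control by adding individuals in $r$-profiles. Twenty entries of the four resulting tables were left open.

We determine all twenty. We keep the convention that each nonempty target set contains someone whose status must change. Majorities in ternary profiles are taken within the set being evaluated, and the $r$-profile restriction concerns the input profile.

We also complete the classification of general attacks in binary profiles with respect to the number of targets. For the consensus-start-respecting and liberal-start-respecting rules, unpriced microbribery with $n$ individuals and $k\ge1$ constructive targets is solvable in time $n^{k+O(1)}$. It is W[SAT]-hard with respect to $k$, even with one destructive target. With prices, it is NP-complete for one target of each kind. This answers another question from the same work.

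## 1 Introduction

Suppose that the members of an association must decide which of them count as experts. Every member names those they consider suitable, possibly including themselves, and a *social rule* turns these answers into a decision. This is the group identification model of Kasher and Rubinstein [15].

Under a consent rule [18], an individual's self-assessment stands if enough others share it. The consensus-start-respecting (CSR) and liberal-start-respecting (LSR) rules [4, 15] instead let social qualification spread from a starting set along positive opinions.

### 1.1 Manipulative Attacks

An attacker wants everyone in a set $A^+$, and nobody in a set $A^-$, to be socially qualified. To this end they may add, delete, partition or bribe individuals, or pay for changes to single opinions (*microbribery*).

The main contribution of Junker [13] is a classification of such attacks, recorded in Tables 4, 5, 7 and 8 of that work. We settle every open entry of these tables and determine how general attacks in binary profiles depend on the number of targets. Under the conventions of Sections 3 and 4, our results are as follows.

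- **Partitioning.** Exact control by partitioning is NP-complete for all consent quotas $s\ge2$, $t\ge1$, already for $A^+=\emptyset$ (Theorem 1). Hardness was known for $s,t\ge2$ [13, Theorem 5]. For those quotas, general control by partitioning is NP-complete with only $3s-2$ targets (Theorem 2).
- **Microbribery.** Section 9 of [13] asks whether general microbribery for CSR and LSR is in XP, or even FPT, with respect to $|A^+|+|A^-|$. It is in XP with respect to $|A^+|$ alone (Theorem 3), but W[SAT]-hard. With prices it is NP-complete for two targets (Theorem 4).
- **$r$-profiles.** Constructive control by adding individuals becomes NP-complete at $r=2$ for LSR, and at $r=3$ for CSR and for consent rules with $s\ge2$. Below these values it is polynomial-time solvable or the rule is immune (Theorems 5 and 6, together with [13]).
- **Ternary profiles.** Control by partitioning is NP-complete for all quotas and all four objectives (Theorem 7).

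The remaining three entries are elementary immunity statements for CSR (Observation 2).

### 1.2 Related Work

Yang and Dimitrov [20] introduced constructive group control. They showed that, for certain consent rules, partitioning is hard with a single target. Erdélyi, Reger and Yang [7] added destructive control, bribery and ternary profiles. Erdélyi and Yang [8] studied microbribery, also in $r$-profiles.

Boehmer et al. [2] introduced the general objective. For CSR and LSR, they proved that destructive microbribery is in P and that constructive microbribery is NP-complete but FPT with respect to $|A^+|$. Prices make no difference in any of their results. Theorems 3 and 4 show that one destructive target destroys fixed-parameter tractability, unless FPT = W[SAT], and that prices then matter.

After [13], Yang and Dimitrov [21] proved that constructive control by adding individuals is FPT with respect to $|A^+|$ for CSR and LSR. Junker [14] studied instances whose constructive targets are already qualified, a relaxed deletion model, and further iterative rules. For some of these further rules, priced and unpriced bribery also differ.

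Lemma 4 adapts Razgon's enumeration [17] of the important separators [16] whose size is close to the minimum. The conflict between cutting some paths and keeping others, which underlies Theorem 4, also occurs in connectivity preserving minimum cuts [5].

### 1.3 Organisation

Sections 2 to 4 contain the definitions. Section 5 treats binary profiles, Section 6 treats $r$-profiles, and Section 7 treats ternary profiles. Section 8 concludes.

## 2 Basic Notation

Let $N$ be a set of $n$ individuals. A *binary profile* is a map $\varphi:N\times N\to\{-1,1\}$. We say that $a$ *qualifies* $b$ if $\varphi(a,b)=1$, and *disqualifies* $b$ otherwise. For $T\subseteq N$, put $T^x_\varphi(a)=\{b\in T:\varphi(b,a)=x\}$.

The *qualification graph* $G_\varphi$ has an arc $(a,b)$ whenever $a$ qualifies $b$. Every vertex counts as reachable from itself. An *$r$-profile* is a binary profile in which everyone qualifies exactly $r$ members of $N$.

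For the classes $\mathrm{FPT}\subseteq \mathrm{W[1]}\subseteq \mathrm{W[2]}\subseteq\dots\subseteq \mathrm{W[SAT]}\subseteq \mathrm{W[P]}\subseteq \mathrm{XP}$, see [10].

## 3 Social Rules

A social rule assigns to each $T\subseteq N$ a set $f(T,\varphi)\subseteq T$ of *socially qualified* individuals. We write $f(T)$ when $\varphi$ is clear.

**Consent rules $f^{(s,t)}$:** If $\varphi(a,a)=1$, then $a\in T$ is socially qualified if and only if $|T^1_\varphi(a)|\ge s$. If $\varphi(a,a)=-1$, then $a$ is socially disqualified if and only if $|T^{-1}_\varphi(a)|\ge t$.

**Consensus-start-respecting rule $f^{\rm CSR}$:** The starting set consists of the *consensus individuals* of $T$, i.e. the members of $T$ qualified by all of $T$. The rule selects everyone reachable from this set in $G_\varphi[T]$.

**Liberal-start-respecting rule $f^{\rm LSR}$:** This rule works in the same way, but starts from the members of $T$ who qualify themselves.

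Since a consensus individual qualifies all other consensus individuals, we have:

**Lemma 1** [21, Lemma 1]. If $c$ is a consensus individual of $T$, then $f^{\rm CSR}(T)$ is the set reachable from $c$ in $G_\varphi[T]$.

## 4 Problem Definitions

Each problem is given $N$, $\varphi$ and disjoint sets $A^+,A^-\subseteq N$. Except for partitioning, it is also given a budget $\ell$. It asks whether some permitted action has an outcome that contains $A^+$ and avoids $A^-$.

| Problem | Action | Outcome |
|---|---|---|
| Group Control by Adding Individuals (GCAI) | given $T\supseteq A^+\cup A^-$, pick $U\subseteq N\setminus T$ of size at most $\ell$ | $f(T\cup U)$ |
| Group Control by Deleting Individuals (GCDI) | pick $U\subseteq N\setminus(A^+\cup A^-)$ of size at most $\ell$ | $f(N\setminus U)$ |
| Group Control by Partitioning of Individuals (GCPI) | pick $U\subseteq N$ | $f(V)$, where $V=f(U)\cup f(N\setminus U)$ |
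| Group Bribery (GB) | obtain $\varphi'$ by changing the opinions of at most $\ell$ individuals | $f(N,\varphi')$ |
| Group Microbribery (GMB) | obtain $\varphi'$ by changing at most $\ell$ entries | $f(N,\varphi')$ |

In GCPI, the members of $V$ *survive* and all others are *eliminated*. In the priced bribery problems, each individual or entry has a positive integer price, and $\ell$ bounds the total.

The prefix C (constructive) means $A^-=\emptyset$, and D (destructive) means $A^+=\emptyset$. The prefix E (exact) means $A^+\cup A^-=N$, or $A^+\cup A^-=T$ when adding.

### 4.1 Some remarks on problem instances

As in [13], a nonempty $A^+$ must contain someone who is initially socially disqualified, and a nonempty $A^-$ must contain someone who is initially socially qualified. A rule is *immune* if no such instance is a YES-instance. Our reductions respect this convention, and our algorithms do not need it.

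Unless stated otherwise, $s$ and $t$ are fixed. The usual requirement $s+t\le n+2$ then holds for all sufficiently large instances. All problems are in NP, so we only prove hardness. Besides Vertex Cover, we use the following NP-complete problems.

- **RX3C** [12]. Given a set $X$ of size $3m$ and a family $\mathcal F$ of $3m$ triples, with each element in exactly three triples, do some $m$ triples cover $X$?
- **Set Splitting** [11]. Given a family $\mathcal F$ of triples over $X$, can $X$ be 2-coloured so that no triple is monochromatic?
- **$(2,j)$-Colouring**, for any fixed $j\ge1$ [3]. Can a given graph be 2-coloured so that each vertex has at most $j$ neighbours of its own colour?

In the tables, "I" means immune and "NP-c" means NP-complete. Bold entries are proved here. The others are proved or collected in [13].

## 5 Binary profiles

### 5.1 Constructive group bribery

We begin with a short remark on Theorem 1 and Corollary 1 of [13]. Let $t=1$, let $s$ be part of the input, and suppose that all targets qualify themselves. For each target, subtract the number of qualifications they lack from the number of individuals who disqualify them. Let $s^*$ be the largest such difference. Junker proves hardness for $s^*=2$ and asks about $s^*=1$.

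**Observation 1.** In this setting, CGB is NP-complete for $s^*=1$ and polynomial-time solvable for $s^*\le0$.

***Proof.*** Given a Vertex Cover instance with budget $\ell$, take the vertices and edges as individuals and the edges as $A^+$. Each edge is disqualified by its two endpoints, and all other entries are $1$. Set $s=n-1$. Then $s^*=1$, and bribing a set can succeed exactly if it contains an endpoint of every edge.

If $s^*\le0$, everyone who disqualifies a target must be bribed, so there is only one set to test. ∎

### 5.2 Exact group control

The two open entries for the exact objective both concern partitioning.

| | $s=1$ | $s\ge2,\ t=1$ | $s,t\ge2$ | CSR | LSR |
|---|---|---|---|---|---|
| EGCPI | I | I if $A^+\ne\emptyset$, else **NP-c** | NP-c | **I** | I |

*Table 1: Exact control by partitioning.*

Fix $s\ge2$ and put $d=s-1$. Call $a$ *positive* if $\varphi(a,a)=1$ and *negative* otherwise. An individual $b\neq a$ *backs* $a$ if $\varphi(b,a)=\varphi(a,a)$. We specify a profile by giving the sign and the complete list of backers of each individual.

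Within any set, a positive individual is socially qualified exactly if at least $d$ backers are present. A negative individual is socially disqualified exactly if at least $t-1$ backers are present. A *filler* is a positive individual without backers. Fillers are always eliminated.

A *guard* for a set $Y$ is a set $\Gamma=K\cup Z\cup\{g\}$ of $3d$ new positive individuals:

- $K$ has $2d$ members, each backed by the rest of $K$.
- $Z$ has $d-1$ members, each backed by $K$.
- $g$ is backed by $K\cup Z\cup Y$.

Note that $K\subseteq f^{(s,t)}(N)$.

**Lemma 2.** The outcome of a partition avoids $\Gamma$ if and only if $K$ is split evenly and all of $Y$ is eliminated.

***Proof.*** If one part contains at least $d+1$ members of $K$, they pass both stages by backing one another.

Otherwise, each part contains exactly $d$ members of $K$. Then $K$ is eliminated and $Z\cup\{g\}$ survives. In the second stage, the members of $Z$ have no backers left, while $g$ has $d-1+|Y\cap V|$. Thus the outcome avoids $\Gamma$ exactly if $Y\cap V=\emptyset$. ∎

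The guard lets us extend [13, Theorem 5] to every consent rule that is not immune:

**Theorem 1.** For all $s\ge2$ and $t\ge1$, $f^{(s,t)}$-EGCPI is NP-complete, even if $A^+=\emptyset$ and everyone qualifies themselves.

***Proof.*** In both cases below, all individuals are positive and $A^-=N$.

*Case 1: $s\ge3$.* We reduce from $(2,d-1)$-Colouring. Let $Y$ be the vertex set of the given graph, let each vertex be backed by its neighbours, and add a guard for $Y$. By Lemma 2, the outcome is empty exactly if $K$ is split evenly and $Y$ is eliminated. The latter means that each vertex has at most $d-1$ neighbours in its own part.

*Case 2: $s=2$.* An individual is now eliminated exactly if all their backers lie in the other part. We reduce from Set Splitting. The elements of $X$ become fillers. For each triple $F=\{x,y,z\}$, taken in a fixed order, we create five individuals:

| Individual | $\alpha_F$ | $\beta_F$ | $\gamma_F$ | $u_F$ | $v_F$ |
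|---|---|---|---|---|---|
| Backers | $x,u_F$ | $\alpha_F,v_F$ | $z$ | $y$ | $u_F,\gamma_F$ |

Add a guard for $Y=\{\alpha_F,\beta_F,\gamma_F:F\in\mathcal F\}$. View a partition as a map $\chi:N\to\{-1,1\}$. Then $Y$ is eliminated if and only if, for every $F$,
$$\chi(u_F)=\chi(\beta_F)=\chi(x),\qquad \chi(\alpha_F)=\chi(v_F)=-\chi(x),\qquad \chi(\gamma_F)=-\chi(z).\tag{1}$$

Assume (1). Then $u_F$ survives exactly if $\chi(y)=\chi(x)$, and $v_F$ survives exactly if $\chi(z)=\chi(x)$. As $y$ is eliminated, $u_F$ is never in the outcome. As $\gamma_F$ is eliminated, $v_F$ is in the outcome exactly if both $u_F$ and $v_F$ survive. This happens exactly if $F$ is monochromatic.

(⇒) Extend a splitting colouring of $X$ according to (1), and split $K$ evenly. By the above and Lemma 2, the outcome is empty.

(⇐) If the outcome is empty, Lemma 2 gives (1). Hence no triple is monochromatic. ∎

### 5.3 General group control and bribery (constructive+destructive)

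Table 2 gives the full classification for instances in which both target sets are nonempty.

| | $s=1$ or $t=1$ | $s,t\ge2$ | CSR | LSR |
|---|---|---|---|---|
| GCAI | I | FPT | I | I |
| GCDI | I | P if $s=t=2$, else FPT | **I** | I |
| GCPI | I | **para-NP-hard** | **I** | I |
| GB, priced or not | P if $s=t=1$, else FPT | FPT | P | P |
| GMB | P | P | **XP, W[SAT]-hard** | **XP, W[SAT]-hard** |
| priced GMB | P | P | **para-NP-hard** | **para-NP-hard** |

*Table 2: General attacks. Every entry other than P and I is NP-complete. The parameter is the total number of targets.*

#### 5.3.1 Complexity of group control problems

The three CSR entries of Tables 1 and 2 follow from the kind of argument used for GCAI in [13]. We include them for completeness and claim no novelty for them.

**Observation 2.** $f^{\rm CSR}$ is immune to EGCPI. It is immune to GCDI and GCPI if both target sets are nonempty.

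***Proof.*** Suppose $A^-\neq\emptyset$. Then some $a\in A^-$ lies in $f(N)$, so $N$ has a consensus individual $c$.

After a deletion, $a$ is still present and qualifies every consensus individual of the remaining set. These individuals therefore lie in $f(N)$, and so does everyone reachable from them.

After a partition, $c$ survives and is a consensus individual of $V$. By Lemma 1, $c\in f(V)\subseteq f(N)$.

In both cases nobody becomes socially qualified, so the attack fails if $A^+\ne\emptyset$. Partitioning also fails if $A^-=N$, because $c\in f(V)$.

It remains to consider EGCPI with $A^+=N$. Success would require $V=N$, and then the outcome is $f(N)\neq N$. ∎

#### 5.3.2 Parameterized Complexity

For consent rules, adding and deleting are FPT with respect to the number of targets [13, Theorem 8]. Partitioning behaves differently:

**Theorem 2.** For all $s,t\ge2$, $f^{(s,t)}$-GCPI is NP-complete even if $|A^+|=1$ and $|A^-|=3(s-1)$.

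***Proof.*** We reduce from Set Splitting. The elements of $X$ become fillers. Let $K$ be a set of $2d$ new individuals. For each $F\in\mathcal F$ and $h\in K$, create

- a negative individual $u_{F,h}$, backed by the elements of $F$ and by $t-2$ private fillers;
- a positive individual $v_{F,h}$, backed by $u_{F,h}$ and by $K\setminus\{h\}$.

Let $Y$ consist of all $u_{F,h}$ and $v_{F,h}$, and complete $K$ to a guard $\Gamma$ for $Y$. Add a negative individual $p$ backed by $t-1$ private fillers, so that $p\notin f(N)$. Set $A^+=\{p\}$ and $A^-=\Gamma$.

(⇒) Divide $X$ by a splitting colouring, and divide $K$ evenly. Put $v_{F,h}$ with $h$. Put $u_{F,h}$ and their private fillers in the other part. Put $p$ opposite all backers of $p$.

Within their own parts, $v_{F,h}$ has $d-1$ backers and $u_{F,h}$ has at least $t-1$. Thus $Y$ is eliminated, and the outcome avoids $\Gamma$ by Lemma 2. Since $p$ meets no backer in either stage, $p$ is in the outcome.

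(⇐) By Lemma 2, $K$ is split evenly and $Y$ is eliminated. The part not containing $h$ holds $d$ backers of $v_{F,h}$, so $v_{F,h}$ must lie with $h$. That part already holds $d-1$ backers from $K$, so $u_{F,h}$ must lie opposite $h$.

As $u_{F,h}$ is eliminated and has only $t-2$ private fillers, some element of $F$ lies opposite $h$. Taking $h$ from each of the two parts shows that $F$ meets both. ∎

We next turn to microbribery for the iterative rules. The following algorithm allows any number of destructive targets and any budget.

**Theorem 3.** For $f\in\{f^{\rm CSR},f^{\rm LSR}\}$, unpriced $f$-GMB with $k=|A^+|\ge1$ can be solved in time $n^{k+O(1)}$. It lies in W[P] with respect to $k$.

We first solve a graph problem. Let $D$ be a digraph that contains the targets and a root $c\notin A^-$. Let $\operatorname{opt}(D,c)$ be the least number of arc insertions and deletions after which $c$ reaches all of $A^+$ and none of $A^-$.

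Call a vertex set $S$ *admissible* if it contains $A^+\cup\{c\}$ and avoids $A^-$. For admissible $S$, define:

- $\delta(S)$, the number of arcs leaving $S$;
- $\tau(S)$, the least size of a set $R\subseteq S\setminus\{c\}$ such that all of $A^+$ is reachable from $R\cup\{c\}$ in $D[S]$.

Taking $R=A^+\setminus\{c\}$ shows that $0\le\tau(S)\le k$. Enlarging $S$ cannot increase $\tau(S)$. Admissible sets are closed under union and intersection, and the cut function is submodular:
$$\delta(S\cup S')+\delta(S\cap S')\le\delta(S)+\delta(S').\tag{2}$$

**Lemma 3.** The value $\operatorname{opt}(D,c)$ is the minimum of $\delta(S)+\tau(S)$ over admissible $S$. It can be attained without changing an arc with head $c$.

***Proof.*** Given $S$ and a set $R$ attaining $\tau(S)$, delete the arcs leaving $S$ and insert arcs from $c$ to $R$. This succeeds with at most $\delta(S)+\tau(S)$ changes, none of which has head $c$.

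Conversely, take a successful set of changes, and let $S$ be the set reachable from $c$ afterwards. This set is admissible, and all $\delta(S)$ arcs of $D$ leaving it were deleted.

Let $R$ consist of the heads of inserted arcs that lie in $S\setminus\{c\}$. Consider a path from $c$ to a member of $A^+$ in the changed graph. If it has no inserted arc, it is a path of $D[S]$. Otherwise, its part after the last inserted arc is a path of $D[S]$ that starts in $R$. Thus at least $|R|\ge\tau(S)$ arcs were inserted. ∎

For a set $B$ that avoids $A^-$, let $\kappa(B)$ be the minimum of $\delta(S)$ over admissible $S\supseteq B$. Let $S_B$ be the union of all sets attaining this minimum. By (2), $\delta(S_B)=\kappa(B)$.

The value $\kappa(B)$ is found by one minimum cut computation. A vertex $v\notin A^-$ lies in $S_B$ exactly if $\kappa(B\cup\{v\})=\kappa(B)$. Hence $S_B$ is computable in polynomial time.

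**Lemma 4.** For some $B$ with $|B|\le k$ and $c\notin B$, the set $S_B$ minimises $\delta+\tau$.

***Proof.*** Let $S^*$ be a largest admissible set minimising $\delta+\tau$. Comparison with $S_\emptyset$ gives
$$\delta(S^*)\le\delta(S^*)+\tau(S^*)\le\kappa(\emptyset)+k.\tag{3}$$

We claim that $B\subseteq S^*$ implies $S_B\subseteq S^*$. The set $S^*\cap S_B$ is admissible and contains $B$, so $\delta(S^*\cap S_B)\ge\delta(S_B)$. By (2), $\delta(S^*\cup S_B)\le\delta(S^*)$. Also $\tau(S^*\cup S_B)\le\tau(S^*)$. Thus $S^*\cup S_B$ minimises $\delta+\tau$, and the choice of $S^*$ proves the claim.

Start with $B=\emptyset$. While $S_B\ne S^*$, add a vertex of $S^*\setminus S_B$ to $B$. Such a vertex exists by the claim, and it is not $c$. Each addition raises the integer $\kappa(B)$ by at least one. Throughout, $\kappa(B)\le\delta(S^*)$. By (3), the process stops after at most $k$ additions. ∎

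***Proof of Theorem 3.*** Computing $\tau(S)$ is a Set Cover problem. Its universe consists of the at most $k$ members of $A^+$ that $c$ does not reach in $D[S]$, and each vertex covers those that it reaches in $D[S]$. Dynamic programming over subsets solves it in time $2^kn^{O(1)}$.

By Lemmas 3 and 4, we can find $\operatorname{opt}(D,c)$ by trying every $B$. If $D$ has at most $n\ge2$ vertices besides $c$, this takes time $n^{k+O(1)}$, because
$$2^k\sum_{i\le k}\binom ni\le n^k\sum_{i\le k}\frac{2^i}{i!}\le e^2n^k.$$

*LSR.* Obtain $D$ from $G_\varphi$ by adding a new root $c$ and replacing each loop $(a,a)$ by $(c,a)$. Changes to the profile correspond to changes of non-loop arcs whose head is not $c$. The socially qualified individuals are those reachable from $c$. By Lemma 3, the least cost of an attack is $\operatorname{opt}(D,c)$.

*CSR.* For $c\in N\setminus A^-$, obtain $D_c$ from $G_\varphi$ by inserting all missing arcs into $c$, including the loop. We claim that the least cost of an attack is
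$$\min_{c\in N\setminus A^-}\big(|N^{-1}_\varphi(c)|+\operatorname{opt}(D_c,c)\big).$$
Since $A^+\ne\emptyset$, a successful profile has a consensus individual $c\notin A^-$. Obtaining it requires $|N^{-1}_\varphi(c)|$ insertions into $c$ and, by Lemma 1, at least $\operatorname{opt}(D_c,c)$ other changes. Conversely, the changes from Lemma 3 keep $c$ a consensus individual, so they succeed by Lemma 1.

Finally, one may guess $B$ with $O(k\log n)$ nondeterministic bits and finish in time $2^kn^{O(1)}$. This places the problem in W[P] [10, Chapter 3]. ∎

The next theorem shows that the dependence of the exponent on $k$ cannot be removed unless FPT = W[SAT], and that prices cannot be allowed unless P = NP.

**Theorem 4.** Let $f\in\{f^{\rm CSR},f^{\rm LSR}\}$.

(a) Unpriced $f$-GMB is W[SAT]-hard with respect to $|A^+|$, even if $|A^-|=1$.

(b) Priced $f$-GMB is NP-complete even if $|A^+|=|A^-|=1$ and prices are polynomially bounded.

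***Proof.*** Deciding whether a monotone Boolean formula can be satisfied with at most $q$ true variables is W[SAT]-complete with respect to $q$ [1]. It is NP-hard because it contains Vertex Cover.

We use the standard translation into a labelled path problem; compare [6, 9]. Represent each occurrence of a variable by an arc labelled with that variable. Represent conjunction by series composition and disjunction by parallel composition. This gives a directed multigraph $H=(W,E)$ with source $x$, sink $y$ and labelling $\lambda:E\to L$. By induction, a set of true variables satisfies the formula exactly if the arcs with these labels contain an $x$–$y$ path. So we must decide whether some $x$–$y$ path uses at most $q$ labels.

*Construction.* Put $b=q+1$ for (a) and $b=1$ for (b), and let
$$\ell=b|E|+q+1.$$
Create individuals $c,z,p$, and an individual $v_j$ for each $j\in L$. For $i=1,\dots,b$, create individuals $w^i$ for $w\in W$ and $e^i$ for $e\in E$.

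A *bundle* from $a$ to $a'$ consists of $\ell+1$ new individuals, each qualified by $a$ and qualifying $a'$. The qualifications are exactly the following.

1. Everyone, including $c$ and all bundle members, qualifies $c$.
2. The individual $c$ qualifies every $x^i$, and every $v_j$ qualifies $z$.
3. For each $i$ and each arc $e=(u,w)$, the individual $u^i$ qualifies $e^i$, and $e^i$ qualifies $w^i$ and $z$. There is also a bundle from $e^i$ to $v_{\lambda(e)}$.
4. For each $i$ and each $w\in W\setminus\{y\}$, there is a bundle from $y^i$ to $w^i$.

*Block $i$* consists of all $w^i$, all $e^i$, and the members of the bundles from $y^i$. The only arc entering block $i$ is $(c,x^i)$.

Set $A^-=\{z\}$. For (a), set $A^+=\{p,y^1,\dots,y^b\}$, which has size $q+2$. For (b), set $A^+=\{p\}$. There, all deletions and the insertion of $(y^1,p)$ have price $1$, and all other insertions have price $\ell+1$. Under both rules, $z$ is initially socially qualified and $p$ is not.

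(⇒) Let $P$ be an $x$–$y$ path whose label set $L'$ has size at most $q$. Make these changes:

- For each $i$ and $e=(u,w)$, delete $(e^i,z)$ if $e$ lies on $P$, and delete $(u^i,e^i)$ otherwise.
- For each $j\in L'$, delete $(v_j,z)$.
- Insert $(y^1,p)$.

The cost is at most $\ell$. Both rules still have starting set $\{c\}$. From $c$, the copies of $P$ reach every $y^i$, and hence $p$.

The remaining in-neighbours of $z$ are the $e^i$ with $e\notin P$ and the $v_j$ with $j\notin L'$. The former have no incoming arcs, and the latter can be reached only through the former. So $z$ is socially disqualified.

(⇐) Let $\varphi'$ be a successful profile of cost at most $\ell$, and put $Q=f(N,\varphi')$. No arc of $G_{\varphi'}$ leaves $Q$.

Every $y^i$ lies in $Q$. In (a) this is required. In (b) it holds because $(y^1,p)$ is the only affordable arc into $p$. At least one path through each bundle is unchanged. Consequently every $w^i$ lies in $Q$, and $e^i\in Q$ implies $v_{\lambda(e)}\in Q$.

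For each $i$ and $e=(u,w)$, we have $u^i\in Q$ and $z\notin Q$. So $(u^i,e^i)$ or $(e^i,z)$ was deleted. In addition, some arc into $p$, possibly a loop, was inserted. This accounts for $b|E|+1$ distinct changes, so at most $q$ other changes were made.

Let $L'=\{j:v_j\in Q\}$. For each $j\in L'$, the arc $(v_j,z)$ was deleted. Hence $|L'|\le q$.

Some block $i$ contains the head of no inserted arc. In (a) this holds because there are $q+1$ blocks, and in (b) it follows from the prices. No member of this block has a loop in $G_{\varphi'}$, so none is in the starting set of either rule.

Take a simple path in $G_{\varphi'}$ from the starting set to $y^i$, and consider its part after it last enters block $i$. This part begins at $x^i$ and uses only original arcs. It contains no member of a bundle from $y^i$, since their only in-neighbour is the last vertex $y^i$. It is therefore a copy of an $x$–$y$ path of $H$. All its individuals lie in $Q$, so all its labels lie in $L'$. ∎

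## 6 Restriction to $r$-profiles

We now consider CGCAI when the input is an $r$-profile over $N$. The problem is otherwise unchanged, so opinions about individuals outside $T\cup U$ are ignored. Junker [13] mentions alternative models that keep exactly $r$ qualifications within $T\cup U$. We do not study those. In our LSR reduction, however, everyone qualifies only themselves or members of $T$, as in the reductions of [13].

| CGCAI | $s=1$ | $s\ge2$, any $t$ | CSR | LSR |
|---|---|---|---|---|
| $r=1$ | I | P | I | I |
| $r=2$ | I | **P** | **P** | **NP-c** |
| $r=3$ | I | NP-c | **NP-c** | **NP-c** |
| $r\ge4$ | I | NP-c | **NP-c** | NP-c |

*Table 3: Constructive control by adding individuals in $r$-profiles.*

**Theorem 5.** On $2$-profiles, CGCAI is polynomial-time solvable for $f^{\rm CSR}$ and for $f^{(s,t)}$, even if $s$ and $t$ are part of the input.

***Proof.*** We may assume $A^+\neq\emptyset$.

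*CSR.* Let $U$ be a solution, and let $c$ be a consensus individual of $T\cup U$. Put $c_0=c$. As long as $c_i$ qualifies $c$, let $c_{i+1}$ be the other individual qualified by $c_i$, stopping before any repetition.

Everyone in $T\cup U$ qualifies $c$. By Lemma 1, the outcome is therefore an initial segment $P$ of this sequence. In $T\cup P$, the individual $c$ is still a consensus individual and still reaches all of $P$. Thus $P\setminus T\subseteq U$ is also a solution. It suffices to test the at most $n^2$ choices of $c$ and $P$.

*Consent rules.* Try each size $j\le\min(\ell,|N\setminus T|)$. A set $U$ of size $j$ succeeds exactly if each $a\in A^+$ receives at least $b(a)$ qualifications from $U$, where
$$b(a)=\begin{cases}\max(0,\ s-|T^1_\varphi(a)|)&\text{if }\varphi(a,a)=1,\\ \max(0,\ j+|T^{-1}_\varphi(a)|-t+1)&\text{if }\varphi(a,a)=-1.\end{cases}$$
For fixed $j$, these demands stay satisfied when $U$ grows. So it suffices to find a smallest subset of $N\setminus T$ meeting them and to compare its size with $j$. Discard $j$ if $N\setminus T$ itself does not meet them.

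We use the classical relation between edge covers and matchings. Form a multigraph on $A^+$ with one edge for each member of $N\setminus T$ who qualifies two targets. Let $\nu$ be the largest size of an edge set with degree at most $b(a)$ at every $a$. This is a capacitated $b$-matching problem and is solvable in polynomial time [19].

The smallest size we seek is $\sum_a b(a)-\nu$. Indeed, a maximum $b$-matching leaves a total demand of $\sum_a b(a)-2\nu$, and each remaining unit can be met by at most one further individual. Conversely, given a set $U$ meeting the demands, mark $b(a)$ qualifiers in $U$ for each $a$. The individuals marked twice form a $b$-matching, so $|U|\ge\sum_a b(a)-\nu$. ∎

For LSR, hardness was known for $r\ge4$ [13, Theorem 11]. For CSR, all $r\ge2$ were open.

**Theorem 6.** On $r$-profiles, CGCAI is NP-complete for $f^{\rm LSR}$ for all $r\ge2$, and for $f^{\rm CSR}$ for all $r\ge3$.

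***Proof.*** We reduce from RX3C with $\mathcal F=\{F_1,\dots,F_{3m}\}$. The elements of $X$ become individuals. For each $F=\{x,y,z\}$, create individuals $a_F,b_F,b'_F$ with the qualifications
$$a_F\to b_F,\qquad b_F\to x,\qquad b_F\to b'_F,\qquad b'_F\to y,\qquad b'_F\to z.$$
Also create $r$ dummies.

For LSR, let every $a_F$ qualify themselves. Then nobody qualifies more than two individuals.

For CSR, create $u_1,\dots,u_{3m}$ instead. Each $u_i$ qualifies $a_{F_i}$ and, if $i<3m$, also $u_{i+1}$. Everyone qualifies $u_1$. Then nobody qualifies more than three individuals.

In both cases, let everyone qualify as many dummies as are needed to reach exactly $r$ qualifications. Set $T=N\setminus\{a_F:F\in\mathcal F\}$, $A^+=X$ and $\ell=m$.

Every added $a_F$ is socially qualified, by their loop under LSR and through $u_1,u_2,\dots$ under CSR. Every path from the starting set to an element $x$ contains some $a_F$ with $x\in F$. Thus $x$ is socially qualified exactly if such an $a_F$ is added. A solution therefore exists exactly if $m$ triples cover $X$. ∎

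## 7 Ternary profiles (with indifference)

A ternary profile may also contain the value $\star$, which expresses indifference. The rule $f^{(s,\star,t)}$ treats an individual with $\varphi(a,a)=\pm1$ as $f^{(s,t)}$ does. An individual $a\in T$ with $\varphi(a,a)=\star$ is socially qualified exactly if their *margin*
$$\mu_a(T)=2|T^1_\varphi(a)|-|T|$$
is positive.

The majority threshold is written in [13] in terms of $|N|$. We read it as referring to the set being evaluated. With a threshold frozen at its initial value, $f^{(1,\star,1)}$ would be immune to CGCDI, which [13] lists as NP-complete.

All nine open entries for ternary profiles concern partitioning.

| | $s=t=1$ | $s=1,\ t\ge2$ | $s\ge2,\ t=1$ | $s,t\ge2$ |
|---|---|---|---|---|
| CGCPI | **NP-c** | NP-c | **NP-c** | NP-c |
| DGCPI | **NP-c** | **NP-c** | NP-c | NP-c |
| EGCPI | **NP-c** | **NP-c** | **NP-c** | **NP-c** |
| GCPI | **NP-c** | NP-c | NP-c | NP-c |

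*Table 4: Control by partitioning in ternary profiles.*

A single reduction gives the whole table:

**Theorem 7.** For all $s,t\ge1$, the problems CGCPI, DGCPI, EGCPI and GCPI are NP-complete for $f^{(s,\star,t)}$ as defined above. This holds even if everyone is indifferent about themselves and about nobody else.

***Proof.*** We reduce from RX3C. Let $C=X\cup\{c_1,c_2\}$, and let $I$ be a set of $12m+6$ new individuals. Put $N=C\cup\mathcal F\cup I\cup\{p\}$. All diagonal entries are $\star$, so $s$ and $t$ play no role. The following entries are $1$, and all others are $-1$.

- Each member of $I$ is qualified by everyone else.
- The individual $p$ is qualified by all of $\mathcal F$ and by $6m+4$ members of $I$.
- Each member of $C$ is qualified by all of $I\cup\{p\}$.
- In addition, $c_1$ is qualified by all of $\mathcal F$ and by $m+1$ other members of $C$.
- In addition, $c_2$ is qualified by $2m+1$ other members of $C$.
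- In addition, each $x\in X$ is qualified by the triples not containing $x$ and by $m+2$ other members of $C$.

Set $A^+=I\cup\{p\}$ and $A^-=C\cup\mathcal F$. For CGCPI drop $A^-$, and for DGCPI drop $A^+$. Nobody qualifies a triple, so triples are always eliminated. We use three further facts.

*Fact 7.1:* We have $\mu_p(I\cup\{p\})=1$. Each added triple raises this margin by one, and each added member of $C$ lowers it by one. In particular, $\mu_p(N)=-1$, so $p\notin f(N)$.

*Fact 7.2:* A member $a$ of $C$ is socially qualified in every set that contains $a$ and at least $6m+3$ members of $I$. This is because everyone outside $C\cup\mathcal F$ qualifies $a$, and $|C\cup\mathcal F|=6m+2$. In particular, $C\subseteq f(N)$.

*Fact 7.3:* Let $\mathcal F'\subseteq\mathcal F$, and let $\operatorname{cov}(x)$ count the triples of $\mathcal F'$ containing $x$. Since $|C|=3m+2$, the margins in $C\cup\mathcal F'$ are
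$$\mu_{c_1}=|\mathcal F'|-m,\qquad \mu_{c_2}=m-|\mathcal F'|,\qquad \mu_x=|\mathcal F'|-m+2-2\operatorname{cov}(x).$$

(⇒) Let $\mathcal F'$ be an exact cover, and choose $U=C\cup\mathcal F'$. By Fact 7.3, all of $C$ is eliminated. In the other part, all of $I$ survives, and so does $p$ by Fact 7.1. Thus $V=I\cup\{p\}$. In $V$, the margin of $p$ is $1$ and that of each member of $I$ is $|V|-2>0$. Hence $f(V)=I\cup\{p\}$, which meets all four objectives.

(⇐) Take a partition that meets any one of the objectives. Name its parts so that $N\setminus U$ contains at least $6m+3$ members of $I$. These members survive.

We first show that $C\cap V=\emptyset$. If the outcome avoids $C$, this follows from Fact 7.2 applied to $V$. If the outcome contains $I\cup\{p\}$, then $I\cup\{p\}\subseteq V$, and Fact 7.1 gives $0<\mu_p(V)=1-|C\cap V|$. Every objective implies at least one of these two conditions.

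Fact 7.2 applied to $N\setminus U$ now shows that $C\subseteq U$. Put $\mathcal F'=\mathcal F\cap U$. Any members of $I\cup\{p\}$ in $U$ only raise the margins of the members of $C$. As $C$ is eliminated, all margins in Fact 7.3 are at most zero. The first two give $|\mathcal F'|=m$, and the third then gives $\operatorname{cov}(x)\ge1$ for all $x$. So $\mathcal F'$ is an exact cover. ∎

## 8 Conclusion

Under the stated conventions, Tables 1 to 4 settle the twenty open entries of Tables 4, 5, 7 and 8 of [13]. We have not treated the open entries of Tables 2, 3 and 6 there, which survey earlier work on constructive and destructive attacks.

For general attacks in binary profiles, a bounded number of targets gives polynomial time in all but two cases. The exceptions are partitioning under consent rules with $s,t\ge2$ and priced microbribery under CSR and LSR, both of which stay NP-complete. Unpriced microbribery under CSR and LSR is the only entry of Table 2 that is in XP and yet W[SAT]-hard.

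Its exact position between W[SAT] and W[P] remains to be determined. It would also be interesting to know whether the number of targets in Theorem 2 can be made independent of $s$.
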